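# Weak Ergodicity as a Consequence of Optimality in Denumerable Nonhomogeneous Markov Decision Processes with Independent Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study undiscounted nonhomogeneous Markov decision processes in which a finite number $d_k$ of states can be reached at stage $k$, and the data at different stage–state pairs are independent. We prove that if rewards and relative values are of smaller order than the standard deviation of the optimal value, then almost surely the relative values converge and every limit of finite horizon optima is weakly ergodic. No coefficient of ergodicity is assumed to be less than one.

In particular, add independent smooth shocks of size $\sigma_k$ to the state rewards of an arbitrary problem, and suppose that rewards and relative values remain bounded by $D$. Then forecast horizons exist almost surely if $\sum_k\sigma_k^2/d_k=\infty$, and this condition cannot be weakened. With at most $d$ states and shocks of size $\sigma$, the worst case expected forecast horizon has order $d(D/\sigma)^2$, up to a logarithm. In that case a stopping rule finds the optimal first decision in expected time polynomial in $d$, $D/\sigma$ and the number of actions.

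---

An infinite horizon nonhomogeneous problem has infinitely many data, so it can be solved exactly only if finitely many of them determine the first decision. Without discounting, the general results of this kind rest on two hypotheses: every strategy is weakly ergodic at a summable rate, and the optimum is unique. See Hopp, Bean and Smith [1987] for finite state spaces and Bean, Smith and Lasserre [1990] for denumerable ones. The latter authors aimed to show that solution horizons exist in most problems. Their first hypothesis, however, fails whenever some strategy, however poor, keeps two states apart forever. Their second cannot in general be checked.

Later work has not removed these difficulties. Wachs, Schochetman and Smith [2011] use a form of reachability, but conclude average optimality rather than convergence of decisions. Cheevaprawatdomrong, Schochetman, Smith and Garcia [2007] treat ties under monotonicity assumptions. Zhang, Nakahira and Qu [2025] obtain exponentially small rolling horizon errors by assuming that every strategy mixes with the optimal one.

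We show that, when the data contain independent randomness, optimal strategies are weakly ergodic even if other strategies are not. Our main result, Theorem 6, allows random rewards and random transition probabilities with arbitrary distributions, and any growth of $d_k$. For bounded rewards and relative values it is a dichotomy: either the variance of the optimal value stays bounded, or the optimal strategies are almost surely weakly ergodic. Applied to an arbitrary problem with slightly perturbed rewards, in the spirit of Spielman and Teng [2004], it gives both traditional hypotheses for the optimal strategy as conclusions.

The closest earlier results we know concern deterministic transitions. Mairesse [1997] studied loss of memory in products of random max-plus matrices, and Merlet [2010] proved that it is generic for independent, identically distributed matrices of fixed size. Iturriaga, Khanin and Zhang [2017] prove exponential convergence for randomly forced Hamilton–Jacobi equations. Loff and Skomra [2024] give a smoothed analysis of homogeneous deterministic games. These works do not cover stochastic transitions, arbitrary time variation or growing state spaces.

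Two ideas in our proof come from statistical physics. Comparing random fluctuations with boundary effects is the Imry–Ma argument; see Aizenman and Wehr [1990]. Using the inequality of van den Berg and Kesten [1985] to rule out disjoint paths of high value is familiar in percolation; see, for example, Basu, Ganguly, Hammond and Hegde [2020]. Here trajectories are only approximately disjoint, and we handle this with a stopped decision problem.

Section 1 describes the model. Section 2 proves weak ergodicity and the existence of forecast horizons, and shows that the growth condition is sharp. Section 3 bounds the length of these horizons and gives the algorithm. Section 4 concludes.

## 1. Problem Statement

### 1.1 Notation

The process starts in state $i_0$. As in Bean, Smith and Lasserre, the state space may be denumerable, but at stage $k$ the process lies in a finite set $S_k$. We write $d_k=|S_k|$ and take $S_0=\{i_0\}$. Each state has finitely many actions. Action $a$ in state $i$ at stage $k$ earns $r_k^i(a)$, and the next state is drawn from the row vector $P_k(a;i)$.

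A strategy $x$ selects an action $x_k^i$ for every pair $(k,i)$. Its transition matrix from stage $m$ to stage $n$ is $T_m^n(x)$. Its expected reward over stages $0,\dots,N-1$ is $V_0(x;N)$.

For a salvage vector $z$ on $S_{k+1}$, let

$$(\Phi_kz)^i=\max_a\,[\,r_k^i(a)+P_k(a;i)z\,].$$

Put $\Phi_{k,n}=\Phi_k\cdots\Phi_{n-1}$, with $\Phi_{n,n}$ the identity. The optimal values for horizon $N$ are $V_k(N)=\Phi_{k,N}0$. A strategy is *optimal for $z$ on $[m,n)$* if its actions attain the maxima in every step of the recursion for $\Phi_{m,n}z$.

Let $e$ be the vector of ones, $e_j$ the $j$th unit vector, and $\operatorname{sp}(z)=\max_iz^i-\min_iz^i$. Each $\Phi_{k,n}$ is monotone and convex and satisfies $\Phi_{k,n}(z+ce)=\Phi_{k,n}z+ce$. Consequently

$$\operatorname{sp}(\Phi_{k,n}z-\Phi_{k,n}z')\le\operatorname{sp}(z-z').\tag{1}$$

### 1.2 Algorithmic Optimality and Random Data

Let $x^*(N)$ be optimal for $0$ on $[0,N)$. A strategy is *algorithmically optimal* if it is the limit, action by action, of a subsequence of such strategies. It is *average optimal* if it maximizes $\liminf_N V_0(x;N)/N$. A time $N$ is a *solution horizon* for $(k,i)$ if a single action is optimal at $(k,i)$ for all horizons $N'\ge N$.

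The *data at $(k,i)$* are the rewards and transition rows of the actions there. We let these be random, while the state and action sets are fixed. The data are drawn once, and the decision maker optimizes for their realized values, which are learned by forecasting. The symbols $\Pr$, $E$, $\operatorname{Var}$ and $\operatorname{sd}$ (standard deviation) refer to this draw.

**Definition:** A problem is *smoothed* if its transition rows are nonrandom and

$$r_k^i(a)=\bar r_k^i(a)+\xi_k^i,$$

where the $\bar r_k^i(a)$ are arbitrary constants and the shocks $\xi_k^i$ are independent, bounded and have densities. Of several actions at one state with the same transition row, only one of highest reward is retained. The shocks have *size* $\sigma_k>0$ if each $\xi_k^i$ has an absolutely continuous density $f$ with $\int (f')^2/f\le\sigma_k^{-2}$.

For example, the density

$$f(t)=\frac1{\pi\sigma}\cos^2\frac{t}{2\sigma},\qquad |t|\le\pi\sigma,\tag{2}$$

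has size $\sigma$, mean zero and variance $(\pi^2/3-2)\sigma^2<2\sigma^2$.

## 2. Weak Ergodicity and Solution Horizons

### 2.1 Weak Ergodicity

The Hajnal coefficient of a stochastic matrix is

$$\tau_1(P)=\tfrac12\max_{i,i'}\sum_j|p_{ij}-p_{i'j}|.$$

We use the standard facts that $\tau_1(PQ)\le\tau_1(P)\tau_1(Q)$ and $\operatorname{sp}(Pz)\le\tau_1(P)\operatorname{sp}(z)$. A strategy $x$ is *weakly ergodic* if $\tau_1(T_m^n(x))\to0$ as $n\to\infty$, for every $m$.

### 2.2 Assumptions

(1) The data at distinct pairs $(k,i)$ are mutually independent.

(2) There are constants $0<D_0\le D_1\le\cdots$ such that, for every realization,
$$|r_k^i(a)|\le D_k\quad\text{and}\quad\operatorname{sp}(V_k(N))\le D_k\quad\text{for all }k,i,a\text{ and }N\ge k.$$

(3) With $s_N=\operatorname{sd}(V_0(N))$, we have $s_N/D_N\to\infty$.

Assumption (2) limits the advantage of one state over another under optimal control. The following standard argument shows that reachability is enough for it.

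**Lemma 1:** Suppose $|r_k^i(a)|\le\bar R$. Suppose also that there are constants $\ell$ and $\theta>0$ such that, for all $k$, $i\in S_k$ and $j\in S_{k+\ell}$, some strategy leads from $i$ to $j$ with probability at least $\theta$. Then Assumption (2) holds with $D_k=2\ell\bar R/\theta$.

**Proof:** If $N<k+\ell$, then $\operatorname{sp}(V_k(N))\le2\ell\bar R$. Otherwise let $u$ and $v$ be the largest and smallest components of $V_{k+\ell}(N)$. Steering toward a best state gives
$$-\ell\bar R+\theta u+(1-\theta)v\le V_k^i(N)\le\ell\bar R+u.$$
Hence $\operatorname{sp}(V_k(N))\le2\ell\bar R+(1-\theta)\operatorname{sp}(V_{k+\ell}(N))$, and backward induction completes the proof. ∎

**Definition:** A vector $z$ on $S_N$ is *admissible at $N$* if $\operatorname{sp}(\Phi_{k,N}z)\le2D_k$ for all $k\le N$. A time $N>k$ is a *forecast horizon* for $(k,i)$ if the same action is uniquely optimal at $(k,i)$ for every salvage vector admissible at $N$.

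The vectors $V_N(N')$, $N'\ge N$, are admissible. They remain so if the data from stage $N$ onward are replaced by any others that preserve Assumption (2). Thus a forecast horizon is a solution horizon that does not depend on the later data. If $z$ is admissible at $N+1$, then $\Phi_Nz$ is admissible at $N$. So every time after a forecast horizon is also a forecast horizon.

### 2.3 Ergodicity of Optimal Strategies

Throughout the paper $K=20000$. No attempt is made to optimize constants.

Let $M_{k,l}=\max_iV_k^i(l)$. It depends only on the data at stages $k,\dots,l-1$. Fix $m<n$ and write $D=D_n$. For $m\le k\le l\le l'\le n$, Assumption (2) gives

$$M_{k,l}-D\le V_k^i(l)\le M_{k,l}.\tag{3}$$

Since $V_k(l')=\Phi_{k,l}V_l(l')$, it follows that

$$M_{k,l}+M_{l,l'}-D\le M_{k,l'}\le M_{k,l}+M_{l,l'}.\tag{4}$$

Put $M=M_{m,n}$ and $\eta=1/200$. Choose quantiles $q_-\le q_+$ with
$$\Pr(M<q_-)\le\eta\le\Pr(M\le q_-),\qquad \Pr(M>q_+)\le\eta\le\Pr(M\ge q_+).$$
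Let $w=q_+-q_-$ and $W=3w+10D$.

The next lemma shows that $W$ controls the fluctuation of the remaining value at all stages of the block at once. Its proof adapts Lévy's maximal inequality and an argument of Hoffmann-Jørgensen [1974].

**Lemma 2:** Under Assumptions (1) and (2), $\operatorname{sd}(M)\le W$. Moreover, there are constants $c_k$ such that the event
$$G=\{\,|M_{k,n}-c_k|\le W\text{ for all }m\le k\le n\,\}$$
has probability at least $1-1/2500$.

**Proof:** Let $y_k$ be a median of $M_{m,k}$. Consider the event that $k$ is the largest index with $M_{k,n}+y_k>q_++D$. It is independent of $M_{m,k}$. If it occurs and $M_{m,k}\ge y_k$, then $M>q_+$ by (4). Summing over $k$, the probability that such an index exists is at most $2\eta$. In the same way, $M_{k,n}+y_k<q_-$ for some $k$ with probability at most $2\eta$. So with probability at least $49/50$, all the numbers $M_{k,n}+y_k$ lie in $[q_-,q_++D]$.

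Define $\tilde M_{k,l}=M_{k,l}+y_k-y_l$ and $\Delta_l=\max_{m\le k\le l}|\tilde M_{k,l}|$. By (4), $\tilde M_{k,l}$ is within $D$ of $(M_{k,n}+y_k)-(M_{l,n}+y_l)$. Therefore

$$\Pr(\Delta_l>w+2D)\le1/50\qquad(m\le l\le n).\tag{5}$$

Each $\tilde M_{k,k+1}$ takes values in an interval of length $2D$. With (5), this shows that $|\tilde M_{k,k+1}|\le w+4D$ always.

Fix $l$. Let $F_k$ be the event that $k<l$ is the largest index with $|\tilde M_{k,l}|>w+2D$. These events are disjoint, their probabilities sum to at most $1/50$, and $F_k$ is independent of $\Delta_k$. On $F_k$, for $k'\le k$, two applications of (4) give
$$|\tilde M_{k',l}|\le|\tilde M_{k',k}|+|\tilde M_{k,k+1}|+|\tilde M_{k+1,l}|+2D\le\Delta_k+2w+8D.$$
Hence

$$\Delta_l\le2w+8D+\sum_k\mathbf 1_{F_k}\Delta_k.\tag{6}$$

From (5) and (6), $\Pr(\Delta_n>W)\le(1/50)^2$. This proves the second claim, with $c_k=y_n-y_k$.

Finally, let $Q=\max_l(E\Delta_l^2)^{1/2}$, which is finite. By (6), $Q\le2w+8D+Q/\sqrt{50}$. Thus $\operatorname{sd}(M)\le Q\le\frac76(2w+8D)\le W$. ∎

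**Lemma 3:** Given finitely many independent random elements, suppose that for each subset $A$ of them, $E_A$ is an event determined by the elements in $A$. Then
$$\Pr\Big(\bigcup_{A\cap B=\emptyset}(E_A\cap E_B)\Big)\le\Pr\Big(\bigcup_AE_A\Big)^2.$$

**Proof:** Reimer [2000] proved that $\Pr(F\,\square\,F')\le\Pr(F)\Pr(F')$ for all events in a finite product probability space. Here $F\,\square\,F'$ is the set of outcomes having two disjoint sets of coordinates whose values force $F$ and $F'$, respectively. Taking $F=F'=\bigcup_AE_A$ proves the lemma when each element takes finitely many values.

In general, approximate each $E_A$, to within $\epsilon$ in probability, by a finite union of rectangles in the coordinates $A$. These rectangles generate a finite partition of each coordinate, so the finite case applies. Let $\epsilon\to0$. ∎

**Definition:** The block $[m,n)$ is *good* if, for every $z$ with $\operatorname{sp}(z)\le2D_n$, every strategy $x$ optimal for $z$ on $[m,n)$ satisfies $\tau_1(T_m^n(x))\le1-1/K$.

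This event depends only on the data within the block. It is a semialgebraic condition on those data, and hence measurable.

**Theorem 4:** Under Assumptions (1) and (2), if $\operatorname{sd}(M_{m,n})\ge KD_n$, then $[m,n)$ is good with probability at least $1/400$.

The idea is that an optimal strategy that fails to mix earns nearly the optimal value twice, from two disjoint sets of data. By Lemma 3, reaching a given value twice is distinctly less likely than reaching it once.

**Proof:** By Lemma 2, $3w+10D\ge KD$, so $w\ge6000D$.

*Step 1: A stopped problem.* Define nonrandom exit payments
$$g_k=c_k-W-D\quad(m\le k<n),\qquad g_n=0.$$
Let $A$ be a set of pairs $(k,i)$ with $m\le k<n$. Start from a state of $S_m$, follow a strategy, and call the resulting chain $I_k$. Stop at the first stage $t$ with $(t,I_t)\notin A$, so that $t\le n$. Collect the rewards of stages $m,\dots,t-1$, together with $g_t$.

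Let $U_A$ be the largest expected total over all starting states and strategies. Then $U_A$ depends only on the data at the pairs in $A$.

On $G$, (3) gives $g_k\le V_k^j(n)$ for all $k$ and $j$. An exit payment is then worth no more than continuing optimally in the original problem. Hence

$$U_A\le M\quad\text{for all }A,\text{ on }G.\tag{7}$$

*Step 2: Two disjoint sets.* Suppose that $G$ occurs and the block is not good. Take a salvage vector $z$, normalized so that $-2De\le z\le0$, and a strategy $x$ optimal for it, with $\tau_1(T_m^n(x))>1-1/K$. Let $i,i'\in S_m$ attain this coefficient. Let $\mu_k$ and $\nu_k$ be the distributions at stage $k$ under $x$ from $i$ and $i'$. For $m\le k<n$, put $(k,j)$ in $A$ if $\mu_k^j>\nu_k^j$, and in $B$ if $\nu_k^j>\mu_k^j$. These sets are disjoint.

Run $x$ from $i$ and stop on leaving $A$. Let $\alpha_k^j$ be the probability, for this chain, that $t\ge k$ and $I_k=j$. We claim that $\alpha_k\ge(\mu_k-\nu_k)^+$. This is clear for $k=m$. If it holds for $k$, then, because $(\mu_k-\nu_k)^+$ vanishes outside $A$,
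$$\alpha_{k+1}\ge(\mu_k-\nu_k)^+\,T_k^{k+1}(x)\ge(\mu_{k+1}-\nu_{k+1})^+.$$
This proves the claim. Summing over states at stage $n$ shows that the chain stops before $n$ with probability less than $1/K$.

Let $Z_k=\Phi_{k,n}z$. By (3), $M_{k,n}-3D\le Z_k^j\le M_{k,n}$. Since $x$ is optimal for $z$, the accumulated reward plus $Z_k^{I_k}$ is a martingale. So the stopped chain would earn exactly $Z_m^i$ if it were paid $Z_t^{I_t}$ on exit. On $G$ we have $g_k\ge Z_k^j-2W-D$ for $k<n$, while $g_n\ge Z_n^j$. Therefore

$$U_A\ge M-3D-\frac{2W+D}{K}\ge M-\frac{w}{2000}-\frac{7w}{20000}\ge M-\frac{w}{1000}.\tag{8}$$

Starting from $i'$ gives the same bound for $U_B$.

*Step 3: Comparison of probabilities.* Divide $(q_-,q_+]$ into 1000 equal intervals. One of them, $(y,y+w/1000]$, contains $M$ with probability at most $1/1000$. Let $p=\Pr(M>y)$, so that $\eta\le p\le1-\eta$. Let $\epsilon=1/2500$.

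By (7), the probability that $U_A>y$ for some $A$ is at most $p+\epsilon$. By (8) and Lemma 3,
$$\Pr(\text{not good and }M>y+w/1000)\le\epsilon+(p+\epsilon)^2\le p^2+3\epsilon.$$
Since $\Pr(M>y+w/1000)\ge p-1/1000$, we conclude that
$$\Pr(\text{good})\ge p(1-p)-\frac1{1000}-3\epsilon\ge0.004975-0.001-0.0012>\frac1{400}.\qquad∎$$

**Lemma 5:** If $[m,n)$ is good and $z,z'$ have spans at most $2D_n$, then
$$\operatorname{sp}(\Phi_{m,n}z-\Phi_{m,n}z')\le(1-1/K)\operatorname{sp}(z-z').$$

**Proof:** Every point of the segment from $z$ to $z'$ has span at most $2D_n$. The points for which a given strategy is optimal are defined by finitely many linear inequalities. Since the block has finitely many strategies, the segment splits into finitely many closed intervals, on each of which one strategy $x$ is optimal. On such an interval $\Phi_{m,n}$ is affine with linear part $T_m^n(x)$. Apply $\operatorname{sp}(Pu)\le\tau_1(P)\operatorname{sp}(u)$ on each interval and add. ∎

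### 2.4 Existence of Forecast Horizons

**Theorem 6:** Under Assumptions (1) through (3), the following hold almost surely.

(a) For each $k$ the relative values $V_k(N)-V_k^1(N)e$ converge to a vector $h_k$. Moreover, $\operatorname{sp}(\Phi_{k,N}z-h_k)\to0$ uniformly over $z$ admissible at $N$.

(b) Every algorithmically optimal strategy $x^*$ is weakly ergodic. It satisfies $V_0(x^*;N)\ge V_0(N)-D_N$ for all $N$, and it is average optimal if the rewards are uniformly bounded.

(c) A forecast horizon exists for each $(k,i)$ at which $r_k^i(a)+P_k(a;i)h_{k+1}$ has a unique maximizer.

**Proof:** Let $n_0=0$, and let $n_{j+1}$ be the least $n>n_j$ with $\operatorname{sd}(M_{n_j,n})\ge KD_n$. By (4),
$$s_n\le s_{n_j}+\operatorname{sd}(M_{n_j,n})+D_n,$$
so Assumption (3) makes $n_{j+1}$ finite. By minimality and (4), $\operatorname{sd}(M_{n_j,n_{j+1}})\le(K+2)D_{n_{j+1}}$. Thus
$$s_{n_{j+1}}\le s_{n_j}+(K+3)D_{n_{j+1}}=s_{n_j}+o(s_{n_{j+1}}).$$
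It follows that $s_{n_j}\le\exp(o(j))$, and hence $D_{n_j}\le\exp(o(j))$.

The blocks $[n_j,n_{j+1})$ are nonrandom and disjoint. By Theorem 4 they are good independently, each with probability at least $1/400$. Let $G_{k,j}$ count the good ones contained in $[k,n_j)$. By the strong law of large numbers, almost surely, for every $k$ we have $G_{k,j}\ge j/500$ for all large $j$.

(a) Let $z$ and $z'$ be admissible at horizons $N,N'\ge n_j$. Their images at stage $n_j$ differ in span by at most $4D_{n_j}$. Apply Lemma 5 on the good blocks and (1) elsewhere to get
$$\operatorname{sp}(\Phi_{k,N}z-\Phi_{k,N'}z')\le4D_{n_j}(1-1/K)^{G_{k,j}}.$$
The right side tends to zero as $j\to\infty$. Taking $z=z'=0$ shows that the relative values form a Cauchy sequence. Taking $z'=0$ and $N'\to\infty$ gives the uniform statement.

(b) Passing to the limit, $\operatorname{sp}(h_k)\le D_k$, the vector $\Phi_kh_{k+1}-h_k$ is constant, and the actions of $x^*$ attain the maxima in $\Phi_kh_{k+1}$. So $x^*$ is optimal for $h_n$ on every block $[m,n)$. This gives
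$$\tau_1(T_k^{n_j}(x^*))\le(1-1/K)^{G_{k,j}}\to0,$$
which proves weak ergodicity. It also gives
$$V_0(x^*;N)+\max_ih_N^i\ge\Phi_{0,N}h_N\ge V_0(N)+\min_ih_N^i,$$
which proves the inequality. If the rewards are bounded, then $s_N=O(N)$, so $D_N=o(N)$ and $x^*$ is average optimal.

(c) This follows from (a), since there are finitely many actions. ∎

**Remark:** By (4) and independence, $s_{N'}\ge s_N-D_{N'}$ for $N'\ge N$. So when the $D_k$ are bounded, Assumption (3) says only that $\operatorname{Var}V_0(N)$ is unbounded.

**Remark:** If transitions are deterministic, then $\tau_1$ is $0$ or $1$, and the factor in Lemma 5 becomes zero. The relative values are then eventually constant in $N$. In this case solution horizons exist almost surely under Assumptions (1) through (3), even with discrete data and ties.

We now verify the hypotheses for smoothed problems. Bound (b) below is of the type used for passage times by Newman and Piza [1995].

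**Lemma 7:** Consider a smoothed problem.

(a) Let $v_k$ be the expected conditional variance of $\xi_k^1$ given the differences $\xi_k^i-\xi_k^1$, $i\in S_k$. Then $v_k>0$ and $\operatorname{Var}M_{m,n}\ge\sum_{k=m}^{n-1}v_k$.

(b) If the shocks have sizes $\sigma_k$, then $\operatorname{Var}M_{m,n}\ge\sum_{k=m}^{n-1}\sigma_k^2/d_k$.

**Proof:** Adding a constant to all shocks at one stage of the block adds that constant to $M=M_{m,n}$.

(a) It follows that $M$ equals $\sum_k\xi_k^1$ plus a function of the differences. Given the differences, the $\xi_k^1$ are independent and have densities. This proves (a).

(b) We use the Cramér–Rao argument. Let $u_k=\sigma_k^2/d_k$, and let $f_k^i$ be the density of $\xi_k^i$. Put
$$Y=-\sum_{k,i}u_k\,(f_k^i)'(\xi_k^i)/f_k^i(\xi_k^i).$$
Then $EY=0$ and $\operatorname{Var}Y\le\sum_ku_k$. Since $M$ is Lipschitz in the shocks, integration by parts gives
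$$E[MY]=\sum_ku_k\,E\sum_i\partial M/\partial\xi_k^i=\sum_ku_k.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Corollary 8:** Suppose that a smoothed problem satisfies Assumption (2) and one of the following:

(i) $d_k$ and $D_k$ are bounded, and the shocks are identically distributed;

(ii) the shocks have sizes $\sigma_k$, and $D_N^2=o(\Lambda_N)$, where $\Lambda_N=\sum_{k<N}\sigma_k^2/d_k$.

Then almost surely the conclusions of Theorem 6 hold, every pair $(k,i)$ has a forecast horizon, and $x^*(N)$ converges to the unique algorithmically optimal strategy.

**Proof:** Lemma 7 gives Assumption (3), so it remains to exclude ties. Up to a constant vector, $h_{k+1}$ equals $\xi_{k+1}$ plus a function of later shocks. For distinct actions $a,a'$ at $(k,i)$, the row $q=P_k(a;i)-P_k(a';i)$ is nonzero and satisfies $qe=0$. The difference between their values in Theorem 6(c) is therefore $q\xi_{k+1}$ plus an independent random variable. It has a density, so it is almost surely nonzero. There are only countably many pairs of actions. ∎

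### 2.5 Sharpness

**Theorem 9:** Let $d_k\ge2$ for $k\ge1$, let $D_k$ be nondecreasing, and let $0<\sigma_k\le D_k/(6\pi)$. There is a smoothed problem with these parameters that satisfies Assumption (2) and has the following property. For every $N\le\infty$, with probability at least
$$1-432\sum_{k=1}^{N}\frac{\sigma_k^2}{d_kD_k^2},$$
the optimal first decision is unique for each finite horizon $2,3,\dots,N+1$, and alternates between two actions as the horizon increases.

**Proof:** For $k\ge1$, split $S_k$ into classes $C_k^+$ and $C_k^-$, each of size at least $d_k/3$. Every state has two actions, $+$ and $-$. They lead to the uniform distributions on $C_{k+1}^+$ and $C_{k+1}^-$, respectively.

Put $\beta_0=0$, and for $k\ge1$ put $\beta_k=D_k/6$ and $b_k=(-1)^k(\beta_k+\beta_{k-1})$. Nominal rewards at stage $0$ are zero. At stage $k\ge1$, states of $C_k^+$ pay $b_k$, states of $C_k^-$ pay zero, and changing class costs $2\beta_k$. The shocks have density (2) with $\sigma=\sigma_k$, so $|\xi_k^i|\le D_k/6$.

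All rewards are at most $D_k$ in absolute value. A given action has the same transition row in every state of $S_k$, and its reward varies over those states by at most $6\beta_k$. So Assumption (2) holds.

Let $X_k$ be the average shock on $C_k^+$ minus the average shock on $C_k^-$. These variables are independent, with mean zero and $\operatorname{Var}X_k\le12\sigma_k^2/d_k$. Since $\beta_k$ is nondecreasing, the inequality of Hájek and Rényi [1955] gives
$$\Pr\big(|X_1+\dots+X_k|\ge\beta_k\text{ for some }1\le k\le N\big)\le\sum_{k=1}^N\frac{\operatorname{Var}X_k}{\beta_k^2}\le432\sum_{k=1}^N\frac{\sigma_k^2}{d_kD_k^2}.$$
Suppose this event does not occur. Then, for $1\le k\le N$, the sum
$$B_k=\sum_{l=1}^k(b_l+X_l)=(-1)^k\beta_k+X_1+\dots+X_k$$
has sign $(-1)^k$ and satisfies $|B_k|<2\beta_k$.

Fix a horizon $n$ with $2\le n\le N+1$. Let $\delta_k$ be the average of $V_k(n)$ on $C_k^+$ minus its average on $C_k^-$. The optimality equations give $\delta_n=0$ and
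$$\delta_k=b_k+X_k+\max\{-2\beta_k,\min\{2\beta_k,\delta_{k+1}\}\}.$$
Put $\Gamma_k=B_{k-1}+\delta_k$, with $B_0=0$. Then $\Gamma_k$ is the projection of $\Gamma_{k+1}$ onto $[B_k-2\beta_k,B_k+2\beta_k]$. This interval has zero in its interior, so the projection preserves signs. Hence $\delta_1=\Gamma_1$ has the sign of $\Gamma_n=B_{n-1}$, which is $(-1)^{n-1}$. The optimal first decision is the sign of $\delta_1$. ∎

**Corollary 10:** Fix a bounded positive sequence $\sigma_k$, and integers $d_k\ge2$ for $k\ge1$. Consider the smoothed problems with these parameters that satisfy Assumption (2) with bounded $D_k$. Every such problem almost surely has a solution horizon for the first decision if and only if
$$\sum_k\sigma_k^2/d_k=\infty.$$

**Proof:** (*if*) Apply Corollary 8(ii).

(*only if*) If the series converges, apply Theorem 9 with $N=\infty$ and $D_k$ equal to a large constant. The probability that no solution horizon exists can be made arbitrarily close to one. ∎

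For shocks of constant size, the state space may therefore grow like $k\log k$, but in general not like $k^{1+\epsilon}$. The growth of relative values allowed in Corollary 8(ii) is also sharp, up to a logarithm. For bounded $\sigma_k$, the series in Theorem 9 is $O(C^{-2})$ when $D_k=C\,[1+\Lambda_{k+1}^{1/2}\log(2+\Lambda_{k+1})]$.

## 3. A Forward Algorithm

In this section the problem is smoothed, $d_k\le d$, the shocks have size $\sigma$, and Assumption (2) holds with $D_k=D$. Each state has at most $\bar A$ actions.

The Cramér–Rao bound gives $\sigma^2\le\operatorname{Var}\xi_k^i\le D^2$. By the Cauchy–Schwarz inequality, each shock density satisfies

$$\int|f'|\le1/\sigma,\qquad\text{and hence}\qquad f\le1/(2\sigma).\tag{9}$$

### 3.1 The Length of the Forecast Horizon

Let $L=\lceil K^2dD^2/\sigma^2\rceil$. By Lemma 7 and Theorem 4, every block of length $L$ is good with probability at least $1/400$. Take $\lfloor(l-k)/L\rfloor$ consecutive such blocks starting at $k$. Let $\lambda_{k,l}$ be $1-1/K$ raised to the number of them that are good. It depends only on $\xi_k,\dots,\xi_{l-1}$. For $z,z'$ admissible at $l$, Lemma 5 and independence give

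$$\operatorname{sp}(\Phi_{k,l}z-\Phi_{k,l}z')\le\lambda_{k,l}\operatorname{sp}(z-z'),\qquad E\lambda_{k,l}\le\Big(1-\frac1{400K}\Big)^{\lfloor(l-k)/L\rfloor}.\tag{10}$$

For $N\ge2$ write $v(a;N)=r_0^{i_0}(a)+P_0(a;i_0)V_1(N)$. We say that $N$ *passes the test with radius $\rho$* if some action $a$ satisfies

$$v(a;N)-v(a';N)>\tfrac12\rho\,\|P_0(a;i_0)-P_0(a';i_0)\|_1\quad\text{for all }a'\ne a.\tag{11}$$

**Lemma 11:** (a) Suppose $\operatorname{sp}(\Phi_{1,N}z-V_1(N))\le\rho$ for all $z$ admissible at $N$. If $N$ passes the test with radius $\rho$, then it is a forecast horizon for the first decision.

(b) If $\rho\ge0$ depends only on $\xi_2,\xi_3,\dots$, then $N$ fails the test with probability at most $\bar A^2d\,E\rho/(4\sigma)$.

**Proof:** Let $q=P_0(a;i_0)-P_0(a';i_0)$. Since $qe=0$, we have $|qu|\le\frac12\|q\|_1\operatorname{sp}(u)$ for every $u$. This gives (a).

If the test fails, then $|v(a;N)-v(a';N)|\le\frac12\rho\|q\|_1$ for some pair $a\ne a'$. For a fixed pair, choose $j$ with $|q^j|\ge\|q\|_1/d$. Given all other shocks, this event confines $\xi_1^j$ to an interval of length at most $d\rho$. Apply (9) and sum over at most $\bar A^2/2$ pairs. ∎

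**Theorem 12:** Let $H$ be the least forecast horizon for the first decision. For $N\ge2$,
$$\Pr(H>N)\le\frac{\bar A^2dD}{2\sigma}\Big(1-\frac1{400K}\Big)^{\lfloor(N-2)/L\rfloor}.$$
In particular, $EH=O\big(d(D/\sigma)^2\log(2\bar AdD/\sigma)\big)$, with an absolute constant.

Conversely, if $d\ge2$ and $D\ge6\pi\sigma$, there is such a problem with $\bar A=2$ for which $\Pr(H>N)\ge1/2$ whenever $2\le N\le dD^2/(864\sigma^2)$.

**Proof:** By (1) and (10), both parts of Lemma 11 apply with $\rho=2D\lambda_{2,N}$. This gives the tail bound, and summing over $N$ gives the mean.

For the converse use Theorem 9. With probability at least $1/2$, horizons $N$ and $N+1$ have different unique optimal first decisions. Then $H>N$. ∎

### 3.2 A Stopping Rule

The radius $2D\lambda_{2,N}$ is not readily computed, since the definition of a good block involves every salvage vector. The forecast horizon test of Bean, Hopp and Duenyas [1992] deals with the unknown future by mixed integer programming. We use instead a radius that needs only backward recursions.

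Fix $N$ and set $\rho_N=2D$. For $1\le k<l\le N$ and $j\in S_l$, define recursively

$$\gamma(k,l,j)=\min_{i\in S_k}\Big[V_k(N)-\Phi_{k,l}\big(V_l(N)-\tfrac12\rho_le_j\big)\Big]^i,\qquad\rho_k=\min_{l>k,\ j\in S_l}\big[\rho_l-\gamma(k,l,j)\big].\tag{12}$$

Thus $\gamma(k,l,j)$ is the part of a penalty at $(l,j)$ that cannot be avoided from any state at stage $k$. Monotonicity gives $0\le\gamma(k,l,j)\le\rho_l/2$. Hence $0<\rho_1\le\dots\le\rho_N$.

**Lemma 13:** If $z$ is admissible at $N$, then $\operatorname{sp}(\Phi_{k,N}z-V_k(N))\le\rho_k$ for $1\le k\le N$.

**Proof:** The case $k=N$ is immediate. Assume the claim for all $l>k$, and fix $l$ and $j$. Write $F=\Phi_{k,l}$, $V=V_l(N)$, $\rho=\rho_l$ and $\gamma=\gamma(k,l,j)$. Up to a constant vector, $\Phi_{l,N}z=V+u$ with $0\le u\le\rho e$. So $0\le F(V+u)-F(V)\le\rho e$.

If $u^j\ge\rho/2$, then monotonicity and convexity give
$$F(V+u)-F(V)\ge F(V+\tfrac12\rho e_j)-F(V)\ge F(V)-F(V-\tfrac12\rho e_j)\ge\gamma e.$$
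If $u^j<\rho/2$, then $u\le\rho e-\frac12\rho e_j$, and so $F(V+u)-F(V)\le(\rho-\gamma)e$.

In both cases the span is at most $\rho-\gamma$. Minimize over $l$ and $j$. ∎

### 3.3 Algorithm Statement

**Step 0:** Set $N=2$.

**Step 1:** From the data of stages $0,\dots,N-1$, compute the values $V_k(N)$ and the radii (12).

**Step 2:** If an action satisfies (11) with $\rho=\rho_1$, output it and stop. Otherwise set $N:=N+1$ and go to Step 1.

The only information required about the unforecast future is the bound $D$. One backward recursion for each pair $(l,j)$ yields all the numbers $\gamma(k,l,j)$. So Step 1 uses $O(dN^2)$ evaluations of the operators $\Phi_k$.

**Theorem 14:** If the algorithm stops, it stops at a forecast horizon, and its output is the first decision of every algorithmically optimal strategy. Let $\hat H$ be the horizon at which it stops, and let $L'=L\lceil400K\log(4d)\rceil$. For $N\ge2$,
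$$\Pr(\hat H>N)\le\frac{\bar A^2dD}{2\sigma}\Big(1-\frac{\sigma}{8d^2D}\Big)^{\lfloor(N-2)/L'\rfloor}.$$
Hence the algorithm stops almost surely, and its expected number of arithmetic operations is polynomial in $d$, $\bar A$ and $D/\sigma$.

**Proof:** Correctness follows from Lemmas 11(a) and 13.

Fix $N$. The shocks $\xi_k$ cancel in the difference defining $\gamma(k,l,j)$. By backward induction, $\rho_k$ depends only on shocks at stages after $k$. We claim that

$$E\rho_k\le\Big(1-\frac{\sigma}{8d^2D}\Big)E\rho_l\qquad\text{if }k\ge1\text{ and }l=k+L'\le N-1.\tag{13}$$

Condition on all shocks except $\xi_l$. This fixes $\rho_l$, $\lambda_{k,l}$ and the function $\varphi(z)=(\Phi_{k,l}z)^1$. It also fixes
$$\zeta=\frac{\sigma\rho_l}{2dD}\le\min\{\rho_l/2,\ \sigma/d\}.$$
The vector $V=V_l(N)$ is $\xi_l$ plus a fixed vector, so it has a density. The function $\varphi$ is piecewise affine, and its gradient is almost everywhere a probability vector. Hence for some $j$ the conditional mean of $\partial_j\varphi(V)$ is at least $1/d$.

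By (9), shifting $\xi_l^j$ by $t\ge0$ changes the mean of a function with values in $[0,1]$ by at most $t/(2\sigma)$. So $\partial_j\varphi(V-te_j)$ has conditional mean at least $1/(2d)$ for $0\le t\le\zeta$. Integrating over $t$, the conditional mean of $\varphi(V)-\varphi(V-\zeta e_j)$ is at least $\zeta/(2d)$.

Since $\zeta\le D$, both $V$ and $V-\zeta e_j$ are admissible at $l$, by (1). By (10), the vector $\Phi_{k,l}V-\Phi_{k,l}(V-\zeta e_j)$ has span at most $\lambda_{k,l}\zeta$. Since $\zeta\le\rho_l/2$, monotonicity gives
$$\rho_l-\rho_k\ge\gamma(k,l,j)\ge\varphi(V)-\varphi(V-\zeta e_j)-\lambda_{k,l}\zeta.$$
Now $\lambda_{k,l}$ is independent of $\zeta$, and $E\lambda_{k,l}\le1/(4d)$ by the choice of $L'$. Therefore $E(\rho_l-\rho_k)\ge E\zeta/(4d)$, which is (13).

Iterating (13) from $\rho_{N-1}\le2D$ gives
$$E\rho_1\le2D\Big(1-\frac{\sigma}{8d^2D}\Big)^{\lfloor(N-2)/L'\rfloor}.$$
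Lemma 11(b) now gives the tail bound. The work through horizon $N$ is polynomial in $N$, $d$ and $\bar A$, so the last assertion follows. ∎

Restarting the algorithm from each observed state generates the unique algorithmically optimal strategy on line. By Corollary 8 this strategy is almost surely weakly ergodic and average optimal.

## 4. Summary and Conclusions

With independent data, optimal strategies are almost surely weakly ergodic once the standard deviation of the optimal value dominates the rewards and relative values. For smoothed problems with bounded rewards and relative values, $\sum_k\sigma_k^2/d_k=\infty$ is exactly the condition that guarantees solution horizons. For finite state problems, the worst case expected forecast horizon is $d(D/\sigma)^2$ up to constants and a logarithm, and a forecast horizon can be certified in expected polynomial time.

These are almost sure statements. They complement the results of Bean, Smith and Lasserre, which hold for every data set when all strategies mix. Independence across states cannot be dropped: adding to the example of Corollary 10 a bounded shock common to all states at each stage makes the variance diverge and changes no decision. The absolute constants are large, although the algorithm does not use them. Our bound on the horizon found by the algorithm is of order $d^3(D/\sigma)^3$, up to logarithms. We do not know whether a polynomial time rule can attain the order $d(D/\sigma)^2$.
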